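# Wavelet phase in locally stationary fields: a Dirichlet energy criterion with application to texture discrimination

Claude

*Autonomous unpublished manuscript*

**Summary.** Daubechies wavelets of the same order, such as the extremal phase and least asymmetric wavelets, share their autocorrelation wavelets. The locally stationary fields which they generate from a given spectrum therefore have the same local covariance. This article asks whether a single image can tell the two fields apart. We consider Gaussian fields whose spectrum is bounded above and below by multiples of the white noise spectrum. For these the answer is decided by the Dirichlet energy of the log-spectrum, summed over scales and directions.

If the energy is finite, the two laws are contiguous and we find the limiting Bayes error exactly. If it is infinite, as it is when the texture contains an edge, the wavelet is identified consistently by a rule which does not use the spectrum. Within this class dimension two is critical. For time series of finite energy the phase is asymptotically invisible, whilst in three or more dimensions any non-stationarity reveals it.

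*Keywords:* random field; local spectrum; group delay; contiguity; texture classification; non-decimated wavelets

## 1 Introduction

The locally stationary two-dimensional wavelet (LS2W) model of Eckley, Nason and Treloar (2010) (henceforth ENT) describes a texture as a random superposition of non-decimated wavelets. It extends the time series model of Nason, von Sachs and Kroisandt (2000). ENT take the generating wavelet to be known. They also argue, in their Section 5.2, that a realization need not resemble that wavelet, because its coefficients are random.

This article examines the case in which that argument is strongest. Two Daubechies filters of the same order differ only in phase. For a given spectrum they produce the same local covariance, and if the field is stationary and Gaussian they produce the same law. *Can the phase of the generating wavelet be recovered from one non-stationary Gaussian image?*

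For spectra $\{S_j^l\}$ comparable with that of white noise, we show that consistent recovery is possible if and only if
$$
\mathcal E(S)=\sum_{j,l}\int_{(0,1)^2}|\nabla\log S_j^l(z)|^2\,dz
$$
is infinite. When $0<\mathcal E(S)<\infty$, the best attainable error rate converges to a number strictly between $0$ and $1/2$. Thus even for smooth spectra the local covariance does not determine the asymptotic law of an image.

Section 2 introduces *delay wavelets*, which carry the phase information, and shows that they can be stably separated from one another and from the autocorrelation wavelets. Section 3 contains the statistical results. Section 4 reviews related work and Section 5 considers some texture problems. All proofs are in the Appendix.

## 2 Wavelet phase in locally stationary fields

### 2.1 Motivation

A change of phase delays different frequencies by different amounts. This has no second-order effect if the amplitudes are constant. If they vary smoothly across a grid of side $R$, each covariance changes by order $1/R$, which is the size of the remainder in Proposition 1 of ENT. In $D$ dimensions there are $R^D$ observations, so we should expect information of order $R^{D-2}$. Images are the borderline case.

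This count leaves two matters open. The system is redundant, so delays at different scales might cancel. A delay might also be indistinguishable from a small change of spectrum.

### 2.2 Daubechies filters of equal modulus

Fix $N\ge2$, put $M=2N-1$ and let
$$
p(x)=\cos^{2N}(x/2)\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(x/2),\qquad q(x)=p(x+\pi).
$$
Then $p$ is a trigonometric polynomial of degree $M$ and $p+q=1$ (Daubechies, 1992, Chapter 6). A *Daubechies filter of order $N$* is a real vector $h=(h_0,\dots,h_M)$ such that $H(x)=2^{-1/2}\sum_kh_ke^{-ikx}$ satisfies $|H|^2=p$ and $H(0)=1$.

Write $\hat F(\omega)=\sum_\tau F(\tau)e^{-i\omega\cdot\tau}$. The discrete father and mother wavelets are given by
$$
\hat\phi_j(x)=2^{j/2}\prod_{k=1}^jH(2^{k-1}x),\qquad
\hat\psi_j(x)=\hat g(2^{j-1}x)\hat\phi_{j-1}(x),
$$
where $g_k=(-1)^kh_{M-k}$. We index two-dimensional wavelets by $\eta=(j,l)$, with $j\ge1$ and $l\in\{0,1\}^2\setminus\{0\}$. The wavelet $\psi_\eta$ is the tensor product whose $a$th factor is $\phi_j$ if $l_a=0$ and $\psi_j$ if $l_a=1$. It has unit norm and is supported in $[0,M2^j)^2$.

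Throughout, $h$ and $\tilde h$ are **distinct Daubechies filters of the same order**, and a tilde marks objects built from $\tilde h$. We may write $\tilde H=He^{-i\vartheta}$ with $\vartheta$ real and smooth. The *relative group delay* is $\delta=\vartheta'$.

**Example: the four-tap filter.** Let $h$ be the extremal phase filter with $N=2$, and $\tilde h$ its reversal. Then
$$p(x)=\cos^4(x/2)(2-\cos x),\qquad \delta(x)=\sqrt3/(2-\cos x).$$

### 2.3 The two fields

**Definition 1.** For $K\ge1$, let $\mathcal S_K$ be the class of measurable spectra $S=\{S_\eta\}$ on $(0,1)^2$ with $K^{-1}\le4^jS_\eta\le K$ for all $\eta$. Extend $S_\eta$ to the plane by reflection, and let $s_\eta(u)$ be its average over $(u+[0,1)^2)/R$. We denote by $\mathbb P_R$ the law of
$$
X_r=\sum_\eta\sum_{u\in\mathbb Z^2}s_\eta(u)^{1/2}\psi_\eta(u-r)\xi_{\eta,u},\qquad r\in\Lambda=\{0,\dots,R-1\}^2,\tag{1}
$$
where the $\xi_{\eta,u}$ are independent standard normal variables. The law $\tilde{\mathbb P}_R$ is defined with $\tilde\psi_\eta$ in place of $\psi_\eta$.

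We sum over all $u$ so that the border of the image is not itself an edge.

The autocorrelation wavelets $\Psi_\eta(\tau)=\sum_k\psi_\eta(k)\psi_\eta(k-\tau)$ are the same for both filters. Hence so is the local spectral density
$$f(z,\omega)=\sum_\eta S_\eta(z)\hat\Psi_\eta(\omega).$$
Since $\sum_\eta4^{-j}\hat\Psi_\eta=1$ almost everywhere, unit white noise has spectrum $4^{-j}$. It follows that $f$, and the eigenvalues of the covariance matrices $\Sigma$ and $\tilde\Sigma$, lie in $[K^{-1},K]$. Any field with bounded spectrum and finitely many active scales, observed in white noise, belongs to some $\mathcal S_K$.

**Definition 2.** The **energies** of $S$ are
$$
\mathcal E(S)=\sum_\eta\|\nabla\log S_\eta\|_2^2,\qquad \mathcal E_0(S)=\sum_\eta16^j\|\nabla S_\eta\|_2^2 .
$$
Both are taken to be infinite if some $S_\eta$ is not in the Sobolev space $H^1((0,1)^2)$.

On $\mathcal S_K$ the two energies agree to within a factor $K^2$. They are finite under the Lipschitz conditions of ENT, and infinite if some $S_\eta$ jumps across a smooth curve.

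### 2.4 Covariance of the two fields

Let $\Delta=\tilde\Sigma-\Sigma$ and $d_\eta(k,\tau)=\tilde\psi_\eta(k)\tilde\psi_\eta(k-\tau)-\psi_\eta(k)\psi_\eta(k-\tau)$. Because $\sum_kd_\eta(k,\tau)=0$,
$$
\Delta(r,r+\tau)=\sum_\eta\sum_k\{s_\eta(r+k)-s_\eta(r)\}\,d_\eta(k,\tau).\tag{2}
$$
Linearizing the braces suggests the following definition.

**Definition 3.** Let $m_\eta(\tau)=\sum_kk\,\psi_\eta(k)\psi_\eta(k-\tau)\in\mathbb R^2$. The **delay wavelets** are the components $B_{\eta,1},B_{\eta,2}$ of $B_\eta=\tilde m_\eta-m_\eta$.

To compute their transforms put
$$
\begin{aligned}
P_j^0(x)&=\prod_{k\le j}p(2^{k-1}x),&P_j^1(x)&=P^0_{j-1}(x)\,q(2^{j-1}x),\\
T_j^0(x)&=\sum_{k\le j}2^{k-1}\delta(2^{k-1}x),&T_j^1(x)&=T^0_{j-1}(x)-2^{j-1}\delta(2^{j-1}x+\pi),
\end{aligned}\tag{3}
$$
where $k$ runs over $\mathbb N=\{1,2,\dots\}$. The transform of $\tilde\psi_\eta$ is $\hat\psi_\eta e^{-i\vartheta_\eta}$, where $\partial_a\vartheta_\eta(\omega)=T_j^{l_a}(\omega_a)$. Also $\hat m_\eta=i(\nabla\hat\psi_\eta)\overline{\hat\psi_\eta}$. Hence
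$$
\hat\Psi_\eta(\omega)=4^jP_j^{l_1}(\omega_1)P_j^{l_2}(\omega_2),\qquad
\hat B_{\eta,a}(\omega)=\hat\Psi_\eta(\omega)\,T_j^{l_a}(\omega_a).\tag{4}
$$

### 2.5 Stability of the representation

The next theorem disposes of both matters raised in Section 2.1, uniformly over scales. Put $e_{\eta,0}=2^{-j}\Psi_\eta$ and $e_{\eta,a}=4^{-j}B_{\eta,a}$ for $a=1,2$. Define the weights
$$w_j(\tau)=\min\{2^{-j}(1+|\tau|),\;2^j/(1+|\tau|)\}.$$

**Theorem 1.** *There is a constant $C$, depending only on $h$ and $\tilde h$, with the following properties.*

1. *For every finitely supported real array $c$,*
$$C^{-1}\sum c_{\eta,a}^2\le\Big\|\sum c_{\eta,a}e_{\eta,a}\Big\|_{\ell^2}^2\le C\sum c_{\eta,a}^2 .$$
2. *There are real sequences $\kappa_{\eta,a}$, biorthogonal to the $e_{\eta,a}$, such that $\sum_\tau\kappa_{\eta,a}(\tau)^2/w_j(\tau)\le C$.*

*Proof:* See Appendices A.1–A.3.

## 3 Identifying the phase

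### 3.1 Known spectrum

Let $\varepsilon_R=\frac12\int\min(d\mathbb P_R,d\tilde{\mathbb P}_R)$ be the Bayes error for choosing between the two filters with equal prior probabilities. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $S\in\mathcal S_K$ with $\mathcal E(S)<\infty$. Then $b(z,\omega)=\sum_\eta\nabla S_\eta(z)\cdot\hat B_\eta(\omega)$ converges in $L^2$, and*
$$
\mathcal I=\frac1{8\pi^2}\int_{(0,1)^2}\int_{[-\pi,\pi]^2}\frac{b(z,\omega)^2}{f(z,\omega)^2}\,d\omega\,dz\tag{5}
$$
*satisfies $C^{-1}K^{-4}\mathcal E(S)\le\mathcal I\le CK^4\mathcal E(S)$, with $C$ depending only on the filters. As $R\to\infty$,*
$$\log(d\tilde{\mathbb P}_R/d\mathbb P_R)\to N(-\mathcal I/2,\mathcal I)$$
*in distribution under $\mathbb P_R$. The two laws are mutually contiguous, and $\varepsilon_R\to\Phi(-\sqrt{\mathcal I}/2)$.*

*Proof:* See Appendix A.4.

**Example (continued).** Let $S_\eta=4^{-j}$, except that the finest diagonal spectrum is $V(z_1)/4$. Then
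$$b=-\sqrt3\,V'(z_1)\sin^4(\omega_1/2)q(\omega_2),\qquad f=1+(V-1)q(\omega_1)q(\omega_2).$$
For $V=1+t\cos(2\pi nz_1)$, formula (5) gives $\mathcal I=2\pi^2(105/256)^2n^2t^2\{1+O(t)\}$. With $t=0.1$, the limiting error is about $0.43$ for two cycles across the image and about $0.03$ for twenty.

### 3.2 Unknown spectrum

The optimal rule behind Theorem 2 uses $S$. This is a real limitation, since an error of order $1/R$ in $S$ is as large as the effect being sought. The next result removes it. It also needs no lower bound on the spectrum and no particular discretization.

**Theorem 3.** *There are a constant $c>0$ and a sequence of rules for choosing between $h$ and $\tilde h$, both depending only on the filters, with the following property. Let the image be given by (1), with either filter, for arbitrary arrays $s_\eta(u)$ depending on $R$ such that $0\le4^js_\eta(u)\le K$. Suppose that $s_\eta([zR])\to S_\eta(z)$ weakly in $L^2((0,1)^2)$ for each $\eta$, and that $0<\mathcal E_0(S)\le\infty$. Then*
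$$\limsup_{R\to\infty}\ \Pr(\text{wrong choice})\le\Phi\big(-c\,\mathcal E_0(S)^{1/2}/K\big).$$

*Proof:* See Appendix A.5.

Theorems 2 and 3 together answer our question.

**Corollary 1.** *Let $S\in\mathcal S_K$. Then $\varepsilon_R\to0$ if and only if $\mathcal E(S)=\infty$. In that case the filter is identified consistently without knowledge of $S$ or $K$.*

### 3.3 Other dimensions

Definitions 1 and 3 and the energy $\mathcal E$ extend to $\mathbb Z^D$ on taking $l\in\{0,1\}^D\setminus\{0\}$ and replacing $4^j$ by $2^{Dj}$.

**Theorem 4.** *Let $S\in\mathcal S_K$ in dimension $D$.*

1. *If $D=1$ and $\mathcal E(S)<\infty$, then $\varepsilon_R\to1/2$.*
2. *If $D\ge3$ and some $S_\eta$ is not almost everywhere constant, then $\varepsilon_R\to0$.*

*Proof:* See Appendix A.6.

## 4 Phase and local stationarity in earlier work

### 4.1 Locally stationary models

Van Bellegem and von Sachs (2008) admit jumps in the wavelet spectrum, and Nelson *et al.* (2018) construct a lattice model from complex wavelets. Gott and Eckley (2013) study time series spectral estimates computed with the wrong analysing wavelet. In each case the target is the local spectrum or local covariance, which our two fields have in common.

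Dahlhaus (1996) expresses the limiting Kullback–Leibler divergence per observation between Gaussian locally stationary series through their time-varying spectral densities. Butucea, Meister and Rohde (2024) go further, proving asymptotic equivalence, under smoothness conditions, with a white noise experiment whose drift is the log spectral density. Theorem 4(1) is in keeping with that work. Theorem 2 shows that no such reduction can hold for a class of non-stationary images which contains both of our fields.

### 4.2 Phase identification

For stationary linear processes, phase can be recovered from non-Gaussianity (Lii and Rosenblatt, 1982). The idea that non-stationarity exposes phase through *second-order* statistics comes from blind channel identification: see Gardner (1991), Tong, Xu and Kailath (1994) and, closest to our setting, Serpedin and Giannakis (1998). Those methods rest on cyclostationarity of fixed period, so that each cycle adds information. Here the modulation slows down as the sample grows, may be unknown, and acts on infinitely many superposed channels.

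Anderes and Guinness (2016) use quadratic statistics to estimate a spatially varying spectral phase. Our phase is constant in space, and is visible only through variation in amplitude. A different critical dimension, four, arises for Matérn parameters under fixed-domain sampling (Anderes, 2010; Pillai, 2026). We know of no earlier version of the energy criterion or of the limit (5).

Two of our techniques are borrowed. Lemma 4 is an $L^2$ form of the locally Toeplitz calculus of Tilli (1998). The compactness step in Appendix A.3 follows the method of limit operators (Rabinovich, Roch and Silbermann, 2004).

## 5 Application to texture discrimination

### 5.1 Tiles

ENT illustrate their model with an image made of four stationary quadrants. For such images in $\mathcal S_K$, a region well inside any one quadrant carries no phase information at all. The seams, however, carry a great deal.

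**Proposition 1.** *Let $S\in\mathcal S_K$ be constant on each quadrant. Suppose that the set of $\eta$ for which $S_\eta$ differs between quadrants is finite and non-empty. Then there are $c,C>0$ such that $e^{-CR}\le\varepsilon_R\le e^{-cR}$ for all large even $R$.*

*Proof:* See Appendix A.6.

### 5.2 Locally white textures

Let $S_\eta(z)=4^{-j}\sigma^2(z)$, where $\sigma$ is smooth, positive and non-constant on $[0,1]^2$. The local covariance vanishes at every non-zero lag, and so contains no trace of any wavelet. Yet each scale contributes the same positive amount to $\mathcal E(S)$. By Corollary 1 the phase is identified consistently.

### 5.3 Orientation

Let $\tilde h$ be the reversal of $h$. It differs from $h$ because $N\ge2$ (Daubechies, 1992, Section 8.1). Rotating (1) through a half turn gives a field generated by $\tilde h$, whose amplitude arrays are reflected and shifted by $O(2^j)$ sites. These arrays converge to the rotated spectrum, so Theorem 3 applies. Hence, if $h$ is known, $S\in\mathcal S_K$ and $\mathcal E(S)=\infty$, one can decide consistently whether the image is upside down, without knowing $S$.

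## 6 Conclusions and further work

For Gaussian LS2W fields comparable with white noise, the information about wavelet phase in one image is of the same order as the Dirichlet energy of the log-spectrum. For smooth spectra with finitely many varying scales it stays bounded however large the image becomes. An edge makes it infinite.

Three limitations remain. The rule of Theorem 3 is an asymptotic construction, and we have neither tuned it for finite images nor found its best constant. Theorem 2 uses the lower bound on the spectrum, so it does not cover noiseless fields with spectral zeros. Finally, non-Gaussian innovations provide a further source of phase information which we have not considered.

## Appendix: Proofs

The letters $c$ and $C$, without subscripts, also denote positive constants which may change from line to line. Matrix norms are the Frobenius norm $\|\cdot\|_F$ and the operator norm $\|\cdot\|_{op}$.

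### A.1 Preliminaries

For complex $x$ we have $p(x)=H(x)H(-x)=\tilde H(x)\tilde H(-x)$ and $\delta=i\tilde H'/\tilde H-iH'/H$. Thus $\rho=p\delta$ is a trigonometric polynomial of degree at most $M$. The function $\delta$ is even, $2\pi$-periodic and meromorphic. It is real and regular on the real line, and its poles are zeros of $p$.

Both $h_M$ and $\tilde h_M$ are non-zero, so $\delta(x)=O(e^{-\operatorname{Im}x})$ as $\operatorname{Im}x\to+\infty$. If $\delta$ had no poles, it would vanish by Liouville's theorem, giving $h=\tilde h$. Hence **$\delta$ has a pole in the upper half-plane**.

We next show that
$$P_j^0(x)\le C\min\{1,(2^j|x|)^{-2}\},\qquad|x|\le\pi.\tag{6}$$
Since $\binom{2N-1}{N}\le4^{N-1}$, we have $p(x)\le4^{N-1}\cos^{2N}(x/2)$. The product of cosines telescopes, giving $P_j^0(x)\le4^{-j}\sin^{-2N}(x/2)$. This proves (6) for $|x|>\pi/2$. Otherwise choose $n$ with $2^n|x|\in(\pi/2,\pi]$. If $n\le j$, use $P_j^0(x)\le P^0_{j-n}(2^nx)$. If $n>j$, use $P_j^0\le1$.

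We shall need the functions (3) with $j$ and $k$ running over an index set $\mathcal J$ which is either $\mathbb N$ or $\mathbb Z$. The functions for $\mathbb Z$ are the limits as $n\to\infty$, locally uniformly on $\mathbb R$, of $P^e_{j+n}(2^{-n}x)$ and $2^{-n}T^e_{j+n}(2^{-n}x)$ for $\mathbb N$. For them (6) holds on all of $\mathbb R$. In both cases $|T_j^e|\le C2^j$ on $\mathbb R$.

By the maximum principle, $|p|$, $|q|$ and $|\rho|/C$ are at most $e^{M|\operatorname{Im}x|}$. So $P_j^e$ and $P_j^eT_j^e$ are entire, and
$$
|P_j^e(x)|+2^{-j}|P_j^e(x)T_j^e(x)|\le Ce^{\sigma_j|\operatorname{Im}x|},\qquad\sigma_j=M\sum_{k\in\mathcal J,\,k\le j}2^{k-1}.\tag{7}
$$

### A.2 Linear independence

**Lemma 1.** *Let $J\in\mathcal J$ and $\alpha,\beta,\gamma\in\mathbb R$. If*
$$\alpha P_J^0+\beta P_J^0T_J^0+\gamma P_J^1T_J^1=O(e^{\sigma_{J-1}|\operatorname{Im}x|})\quad\text{on }\mathbb C,$$
*then $\alpha=\beta=\gamma=0$.*

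*Proof.* The function equals $P^0_{J-1}(x)W(x)$, where
$$
W(x)=U(2^{J-1}x)+V(2^{J-1}x)T^0_{J-1}(x),
$$
$$
U=\alpha p+2^{J-1}\{\beta\rho-\gamma\rho(\cdot+\pi)\},\qquad V=\beta p+\gamma q .
$$
It suffices to show that $U$ equals a constant $\lambda$. For then
$$p\,\{\alpha-\lambda+2^{J-1}\beta\delta\}=q\,\{\lambda+2^{J-1}\gamma\delta(\cdot+\pi)\}.$$
This is a trigonometric polynomial of degree at most $M$, with zeros of order at least $2N$ at both $0$ and $\pi$. As $4N>2M$, it vanishes. Since $\delta$ is not constant, $\alpha=\beta=\gamma=0$ follows.

*Case $\mathcal J=\mathbb N$.* The polynomial $P^0_{J-1}$ has degree exactly $\sigma_{J-1}$, so $W$ is bounded as $\operatorname{Im}x\to\infty$. If $J=1$ then $W=U$, and we are done. If $J\ge2$, then
$$W(x)-W(x+\pi)=V(2^{J-1}x)\,\frac{q(x)\rho(x)-p(x)\rho(x+\pi)}{p(x)q(x)}$$
is bounded there too.

The fraction is $\delta(x)-\delta(x+\pi)$. It is not identically zero, because $\delta$ has a pole and $p,q$ have no common zero. Its numerator changes sign under a shift by $\pi$, so has degree at least one. Its denominator has degree $2M$.

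If $V=\gamma+(\beta-\gamma)p$ were not constant, $V(2^{J-1}x)$ would have degree at least $2M$, contradicting boundedness. So $V$ is constant. As $T^0_{J-1}\to0$ when $\operatorname{Im}x\to\infty$, the polynomial $U$ is bounded there, and hence constant.

*Case $\mathcal J=\mathbb Z$.* By dilation we may take $J=1$, so that $\sigma_0=M$. The series $Z(x)=\sum_{k\in\mathbb Z}2^k\delta(2^kx)$ is meromorphic in the upper half-plane. We claim that it has a pole.

Let $x_0$ be a pole of $\delta$ with greatest imaginary part, and put $x_1=x_0+2\pi n$ with $n\in\mathbb Z$. Comparing imaginary parts, $\delta$ is regular at $2^kx_1$ for $k\ge1$ and for $k<-k_0$, where $k_0$ does not depend on $n$. Adding $2^{k-1}$ to $n$ shifts $2^{-k}x_1$ by $\pi$, and leaves $2^{-k'}x_1$ unchanged modulo $2\pi$ for $1\le k'<k$. As $p+q=1$, we can choose the binary digits of $n$ in turn so that $p(2^{-k}x_1)\ne0$ for $1\le k\le k_0$. Only the term $k=0$ of $Z$ is then singular at $x_1$, which proves the claim.

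We may therefore fix $x$, with $y=\operatorname{Im}x>0$, such that $Z(x)\neq0$ and $p(2^kx)\ne0$ for all $k\in\mathbb Z$. As $n\to\infty$ we have $2^nT_0^0(2^nx)\to Z(x)$. Moreover
$$|P_0^0(2^nx)|=|P_0^0(x)|\prod_{k=0}^{n-1}|p(2^kx)|\ge c^{\,n+1}e^{M2^ny}.$$
The hypothesis gives $|W(2^nx)|\le C^{n+1}$.

Suppose that $\nu=\max(\deg U,\deg V)\ge1$, and let $U_\nu,V_\nu$ be the coefficients of $e^{-i\nu x}$. They are not both zero, so for large $n$
$$
|W(2^nx)|=e^{\nu2^ny}\big|U_\nu+2^{-n}V_\nu\{Z(x)+o(1)\}+O(e^{-2^ny})\big|\ge c\,2^{-n}e^{\nu2^ny}.
$$
This is a contradiction, so $U$ is constant. ∎

Now let $D\ge2$. Suppose that the coefficients $c_j=(c_{j,l,a})_{l,a}$ satisfy $|c_j|\le C2^{|j|/2}$, and put
$$
G(\omega)=\sum_{j\in\mathcal J}\sum_l\Big\{\prod_{a=1}^DP_j^{l_a}(\omega_a)\Big\}\Big\{2^jc_{j,l,0}+\sum_{a=1}^Dc_{j,l,a}T_j^{l_a}(\omega_a)\Big\}.\tag{8}
$$
By (6), the $j$th term is at most
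$$C2^{j+|j|/2}\min\{1,(2^j|\omega|)^{-2}\}.\tag{9}$$
So the series converges locally uniformly away from the origin. When $\mathcal J=\mathbb N$, frequencies are understood modulo $2\pi$.

**Lemma 2.** *If $G=0$ away from the origin, then $c_{j,l,a}=0$ for all $a\ge1$. If $D=2$, then also $c_{j,l,0}=0$.*

*Proof.* Fix $\omega_2,\dots,\omega_D$, where $\omega_2$ is an odd multiple of $2^{1-J}\pi$ and $J\in\mathcal J$. Then $p(2^{J-1}\omega_2)=0$, so every term with $j>J$ vanishes. As a function of $\omega_1$, what remains is
$$\sum_{j\le J}\{\alpha_jP_j^0+\alpha_j'P_j^1+\beta_jP_j^0T_j^0+\gamma_jP_j^1T_j^1\}=0 .$$
By (7) this identity extends to $\mathbb C$, and the terms with $j<J$ sum to $O(e^{\sigma_{J-1}|\operatorname{Im}\omega_1|})$. Substitute $P_j^1=P^0_{j-1}-P_j^0$ and apply Lemma 1 at levels $J,J-1,\dots$ in turn. This gives
$$\beta_j=\gamma_j=0,\qquad\alpha_j-\alpha_j'+\alpha_{j+1}'=0.\tag{10}$$
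For each $j$ these relations hold on a dense set of $(\omega_2,\dots,\omega_D)$, and hence identically.

Now $\beta_j=\sum_{l:\,l_1=0}c_{j,l,1}\prod_{a\ge2}P_j^{l_a}(\omega_a)$, and $\gamma_j$ is the same sum over $l_1=1$. As $P_j^0$ and $P_j^1$ are linearly independent, $c_{j,l,1}=0$. The other coordinates follow by symmetry.

Let $D=2$ and $A_j^l=2^jc_{j,l,0}$. The last relation in (10) reads
$$(A_j^{01}-A_j^{11})P_j^1+(A_{j+1}^{11}-A_j^{10})P_{j+1}^1+(A_{j+1}^{10}-A_j^{10})P_{j+1}^0=0 .$$
Evaluating at $0$ and at $2^{1-j}\pi$ shows that the third and first coefficients vanish, and hence so does the second. With the symmetric relations, all the $A_j^l$ equal one constant $A$. If $\mathcal J=\mathbb N$, the series telescopes to $G=A$. If $\mathcal J=\mathbb Z$, then $A_j^l\to0$ as $j\to-\infty$. Either way $A=0$. ∎

### A.3 Proof of Theorem 1

Each $e_{\eta,a}$ is $O(2^{-j})$ and is supported in $|\tau|_\infty<M2^j$. Inner products between scales $j$ and $j'$ are therefore $O(2^{-|j-j'|})$. Schur's test gives the upper bound.

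Let $F=\sum c_{\eta,a}e_{\eta,a}$ and $\|F\|_{(j)}^2=\sum_\tau w_j(\tau)F(\tau)^2$. We shall prove that
$$|c_j|\le C\|F\|_{(j)}\tag{11}$$
for all $j$ and all finitely supported arrays. Since $\sup_\tau\sum_jw_j(\tau)<\infty$, the lower bound follows on summing squares. Part 2 follows on extending the functional $F\mapsto c_{\eta,a}$ to $\ell^2(w_j)$ and applying the Riesz representation theorem.

Suppose that (11) fails. For each $n$ there are then an array and a scale $j$ with $\|F\|_{(j)}<|c_j|/n$. Let $k$ maximize $2^{-|k-j|/2}|c_k|$, and normalize so that $|c_k|=1$. Since $w_k\le2^{|k-j|}w_j$, we obtain $F_n$ and $k=k_n$ with
$$|c_k|=1,\qquad|c_{k+t}|\le2^{|t|/2},\qquad\|F_n\|_{(k)}\le1/n .$$
Pass to a subsequence along which each $c_{k+t}$ converges, and $k$ is either constant or tends to infinity.

Put $G_n(\omega)=2^{-k}\hat F_n(2^{-k}\omega)$. For $\zeta\in C_c^\infty(\mathbb R^2)$ with Fourier transform $\hat\zeta$, the Cauchy–Schwarz inequality gives
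$$
\Big|\int G_n\zeta\Big|\le\|F_n\|_{(k)}\Big\{4^{-k}\sum_\tau\frac{|\hat\zeta(2^{-k}\tau)|^2}{w_k(\tau)}\Big\}^{1/2}\le\frac{C_\zeta}{n}.
$$
So $G_n\to0$ as a distribution.

On the other hand, (4) and the bound (9) show that $G_n$ converges locally uniformly away from the singular frequencies. If $k$ is constant, the limit is a dilate of a series (8) with $\mathcal J=\mathbb N$. If $k\to\infty$, it is a series (8) with $\mathcal J=\mathbb Z$. In both cases the series vanishes but has a coefficient vector of norm one. This contradicts Lemma 2. ∎

### A.4 Proof of Theorem 2

**Lemma 3.** *In dimension $D$, let $\Delta_{\mathcal A}$ be the part of (2) contributed by a set $\mathcal A$ of indices. Then*
$$\|\Delta_{\mathcal A}\|_F^2\le CR^{D-2}\sum_{\eta\in\mathcal A}2^{(D+2)j}\|\nabla S_\eta\|_2^2 .$$

*Proof.* We may take $\mathcal A$ finite. The arrays are $2R$-periodic, so $s_\eta(u)=\sum_\lambda\hat s_\eta(\lambda)e^{i\lambda\cdot u}$, where $\lambda$ runs over the Fourier frequencies in $(-\pi,\pi]^D$.

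The transform in $\tau$ of $\sum_ke^{i\lambda\cdot k}d_\eta(k,\tau)$ is
$$\hat\psi_\eta(\omega-\lambda)\overline{\hat\psi_\eta(\omega)}\,\{e^{i\vartheta_\eta(\omega)-i\vartheta_\eta(\omega-\lambda)}-1\}.$$
Its modulus is at most $C2^j|\lambda|\{\hat\Psi_\eta(\omega-\lambda)+\hat\Psi_\eta(\omega)\}$. Schur's test, as in A.3, gives $\|\sum x_\eta\Psi_\eta\|^2\le C\sum2^{Dj}x_\eta^2$. Summing over $r$ in a full period and over all $\tau$, Parseval's identity yields
$$
\begin{aligned}
\|\Delta_{\mathcal A}\|_F^2&\le CR^D\sum_\eta2^{(D+2)j}\sum_\lambda|\lambda|^2|\hat s_\eta(\lambda)|^2\\
&\le C\sum_\eta2^{(D+2)j}\sum_{u\sim u'}|s_\eta(u)-s_\eta(u')|^2 .
\end{aligned}
$$
The last sum is over neighbouring sites in a period. By Jensen's inequality and the $L^2$ bound for difference quotients, it is at most $CR^{D-2}\|\nabla S_\eta\|_2^2$. ∎

Return to $D=2$. For a real matrix $A$ on $\Lambda$, define its *kernel* to be $A([zR],[zR]+\tau)$, set to zero when the second index leaves $\Lambda$. The norm of the kernel in $L^2((0,1)^2\times\mathbb Z^2)$ is $\|A\|_F/R$.

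Say that a sequence of matrices *has symbol* $\theta(z,\omega)$ if the kernels converge in this space and $\theta$ is the transform in $\tau$ of the limit. If $A$ and $A'$ have symbols $\theta$ and $\theta'$, then $R^{-2}\operatorname{tr}(A^TA')\to\langle\theta,\theta'\rangle$. The inner product uses the measure $dz\,d\omega/4\pi^2$.

**Lemma 4.** *If $A$ has symbol $\theta$, then $\Sigma^{-1}A$ and $A\Sigma^{-1}$ have symbol $\theta/f$, and $\|A\|_{op}=o(R)$.*

*Proof.* We have $\Sigma(r,r+\tau)=\sum_{\eta,k}s_\eta(r+k)\psi_\eta(k)\psi_\eta(k-\tau)$. The kernel of the $\eta$th term converges to $S_\eta(z)\Psi_\eta(\tau)$ and has norm $O(K2^{-j})$. So $\Sigma$ has symbol $f$.

Call $A$ *elementary* if it is a finite sum of matrices $\chi(r/R)1\{r'-r=\tau_0\}$ with $\chi\in C_c((0,1)^2)$. Multiplying $\Sigma$ on either side by such a matrix shifts its kernel by $\tau_0$ in lag and by $O(1/R)$ in location. It also multiplies the kernel by a bounded factor tending to $\chi(z)$. Hence $\Sigma A$ and $A\Sigma$ have symbol $f\theta$ for elementary $A$. The same holds in general, because elementary symbols are dense and $\|\Sigma\|_{op}$ and $f$ are bounded by $K$.

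By averaging over cells, choose $A'$ with symbol $\theta/f$. Then $\Sigma A'-A$ has symbol zero. Since $\|\Sigma^{-1}\|_{op}\le K$, so does $A'-\Sigma^{-1}A$. The other product is treated in the same way.

Finally, elementary sequences have bounded operator norm, and $\|\cdot\|_{op}\le\|\cdot\|_F$. The last assertion follows by approximation. ∎

*Proof of the theorem.* Theorem 1, applied at each $z$, shows that $b$ converges and that $\|b\|^2$ is comparable with $\mathcal E_0(S)$. This gives the bounds on $\mathcal I$.

For fixed $\eta$ and $k$, the function $R\{s_\eta([zR]+k)-s_\eta([zR])\}$ is the cell average of a difference quotient. It converges in $L^2$ to $k\cdot\nabla S_\eta$. So, by (2), the $\eta$th part of $R\Delta$ has symbol $\nabla S_\eta\cdot\hat B_\eta$. Lemma 3 bounds the tail of the sum uniformly in $R$. Thus $R\Delta$ has symbol $b$.

Let $\lambda_n$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. By Lemma 4, $\max|\lambda_n|\to0$ and
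$$\sum\lambda_n^2=\operatorname{tr}\{(\Delta\Sigma^{-1})^T\Sigma^{-1}\Delta\}\to\|b/f\|^2=2\mathcal I .$$
With $Z_n$ independent standard normal, the log-likelihood ratio is distributed as
$$\tfrac12\sum\Big\{\frac{\lambda_nZ_n^2}{1+\lambda_n}-\log(1+\lambda_n)\Big\}\quad\text{and}\quad\tfrac12\sum\{\lambda_nZ_n^2-\log(1+\lambda_n)\}$$
under $\mathbb P_R$ and $\tilde{\mathbb P}_R$ respectively. Taylor expansion and Lyapunov's theorem give the limits $N(-\mathcal I/2,\mathcal I)$ and $N(\mathcal I/2,\mathcal I)$.

Mutual contiguity follows from Le Cam's first lemma (van der Vaart, 1998, Example 6.5). The Bayes rule thresholds the log-likelihood ratio at zero, which gives the limit of $\varepsilon_R$ when $\mathcal I>0$. If $\mathcal I=0$, then $S$ is constant and the laws coincide. ∎

### A.5 Proof of Theorem 3

In this subsection, constants and deterministic $o(1)$ terms depend neither on the arrays nor on $K$.

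*Step 1: quadratic statistics.* Let $\chi\in C_c^\infty((0,1)^2)$, and let $\kappa$ be one of the sequences in Theorem 1. Then $\sum(1+|\tau|)\kappa(\tau)^2<\infty$, so
$$\sum_{|\tau|_\infty<L}|\kappa(\tau)|=O(L^{1/2}).\tag{12}$$
Define
$$Y(\chi,\kappa)=\frac1R\sum_{r,r'\in\Lambda}\chi(r/R)\kappa(r'-r)X_rX_{r'},\qquad[s,\chi]=\frac1{R^2}\sum_us(u)\chi(u/R).$$
The matrix $A$ of this form satisfies $\|A\|_F=O(1)$ and, by (12), $\|A\|_{op}=O(R^{-1/2})$. Also $\operatorname{Var}Y\le2K^2\|A\|_F^2$. We claim that under $h$
$$
\mathbb EY(\chi,\kappa)=R\sum_\eta\langle\kappa,\Psi_\eta\rangle[s_\eta,\chi]-\sum_\eta\langle\kappa,m_\eta\rangle\cdot[s_\eta,\nabla\chi]+K\,o(1),\tag{13}
$$
and that the same holds under $\tilde h$ with $\tilde m_\eta$.

Covariances at lag $\tau$ are $O(K|\tau|^{-2})$. Letting $r'$ range over $\mathbb Z^2$ adds only lags $|\tau|\ge cR$. It therefore changes the mean by at most $CKR\sum_{|\tau|\ge cR}|\kappa(\tau)||\tau|^{-2}$, which is $K\,o(1)$ by Cauchy–Schwarz. The mean then becomes
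$$\frac1R\sum_\eta\sum_us_\eta(u)\sum_{k,\tau}\chi\Big(\frac{u-k}R\Big)\kappa(\tau)\psi_\eta(k)\psi_\eta(k-\tau).$$
Replacing $\chi((u-k)/R)$ by $\chi(u/R)$ gives the first term of (13).

For the remainder, note that $\sum_u|\chi((u-k)/R)-\chi(u/R)|\le CR|k|$. By (12), the remainder at scale $j$ is $O(K4^{-j}2^j2^{j/2})=O(K2^{-j/2})$, uniformly in $R$. The same bound holds for the terms of the second series in (13). Taylor expansion at each fixed scale now proves the claim.

By biorthogonality, it follows that $2^{-j}R^{-1}Y(\chi,\kappa_{\eta,0})$ estimates $[s_\eta,\chi]$ with root mean square error $O(K/R)$ under either filter.

*Step 2: separating phase from spectrum.* A *test field* is an array $\chi=(\chi_{\eta,a})$, $a=1,2$, of functions in $C_c^\infty((0,1)^2)$, only finitely many of which are non-zero. Put
$$\ell(\chi)=-\sum_{\eta,a}4^j\int S_\eta\,\partial_a\chi_{\eta,a}.$$
By the definition of weak derivatives, $\mathcal E_0(S)$ is the supremum of $\ell(\chi)^2$ over test fields of unit $L^2$ norm.

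Choose a countable family which, for each $J$, is $C^1$-dense among the test fields on scales $j\le J$. Orthonormalize it to obtain $\chi_1,\chi_2,\dots$. Then $\sum_n\ell(\chi_n)^2=\mathcal E_0(S)$. Define
$$Y_n=\sum_{\eta,a}Y(\chi_{n,\eta,a},\kappa_{\eta,a}),\qquad\mu_n=-\sum_{\eta,a}4^j[s_\eta,\partial_a\chi_{n,\eta,a}].$$
Weak convergence gives $\mu_n\to\ell(\chi_n)$.

For $Y_n$ the first term of (13) vanishes. Let $\nu_n$ be the average of the second term over the two filters. Biorthogonality to the delay wavelets gives
$$\mathbb EY_n=\nu_n\mp\mu_n/2+K\,o(1),$$
with the minus sign under $h$ and the plus sign under $\tilde h$.

Both $\mu_n$ and $\nu_n$ are known linear combinations of quantities $[s_\eta,\chi]$. The first is finite, and the second has terms $O(K2^{-j/2})$. Substitute the estimators from Step 1, truncating the second at a scale which grows slowly with $R$. This gives estimators $\hat\mu_n$ and $\hat\nu_n$ with root mean square errors $K\,o(1)$.

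*Step 3: the rule.* Collect the components $n\le n_R$ into vectors. By a diagonal argument, let $n_R\to\infty$ so slowly that:

- $n_R$ times the sum, over $n\le n_R$, of the $o(1)$ terms in Step 2 tends to zero;
- the operator norms of the matrices of $Y_1,\dots,Y_{n_R}$ have sum tending to zero;
- the Gram matrix of $\chi_1,\dots,\chi_{n_R}$, computed by Riemann sums on $\Lambda/R$, has norm at most $2$.

These conditions involve only the filters. Choose $\tilde h$ if $\hat\mu\cdot(Y-\hat\nu)>0$, and $h$ otherwise.

By Fatou's lemma, $\liminf|\mu|^2\ge\mathcal E_0(S)>0$. For any coefficients $x_{\eta,a}$, Cauchy–Schwarz and Theorem 1(2) give
$$
\Big\|\sum x_{\eta,a}\kappa_{\eta,a}\Big\|^2\le\sum_\tau\Big\{\sum_{\eta,a}w_j(\tau)\Big\}\sum_{\eta,a}\frac{x_{\eta,a}^2\kappa_{\eta,a}(\tau)^2}{w_j(\tau)}\le C\sum x_{\eta,a}^2 .
$$
So, uniformly over unit vectors $v$, the matrix of $v\cdot Y$ has bounded Frobenius norm and vanishing operator norm. In particular $\mathbb E|Y-\mathbb EY|^2\le CK^2n_R$. It follows that
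$$\frac{\hat\mu\cdot(Y-\hat\nu)}{|\mu|}=\mp\frac{|\mu|}2+\frac{\mu}{|\mu|}\cdot(Y-\mathbb EY)+o_P(1).$$
Diagonalize the middle term and apply Lyapunov's theorem. Every subsequence has a further subsequence along which that term converges to a centred, possibly degenerate, normal law of variance at most $CK^2$. Here $C$ depends only on the filters. The stated bound follows. ∎

### A.6 Proofs of Theorem 4 and Proposition 1

The Hellinger affinity of the two laws is $\mathcal H=\prod_n\{2(1+\lambda_n)^{1/2}/(2+\lambda_n)\}^{1/2}$. Since $1+\lambda_n\in[K^{-2},K^2]$,
$$-\log\mathcal H\asymp\|\Delta\|_F^2,\tag{14}$$
with constants depending on $K$. We use the standard facts that $\mathcal H^2/4\le\varepsilon_R\le\mathcal H/2$, and that $\mathcal H\to1$ implies $\varepsilon_R\to1/2$.

*Theorem 4(1).* Let $t_j=2^j\|S_j'\|_2$, so that $t_j\to0$. Let $\Delta_j$ be the part of $\Delta$ at scale $j$. Lemma 3 gives $\|\Delta_j\|_F\le Ct_j(2^j/R)^{1/2}$. The oscillation of $S_j$ is at most $2^{-j}t_j$, so (2) also gives $\|\Delta_j\|_F\le2t_jR2^{-j}$. Hence
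$$\|\Delta\|_F\le C\sum_jt_j\min\{(2^j/R)^{1/2},R/2^j\}\to0,$$
and (14) applies.

*Theorem 4(2).* Choose $\chi\in C_c^\infty((0,1)^D)$ such that the vectors $v_\eta=-\int S_\eta\nabla\chi$ are not all zero. We have $|v_\eta|\le C2^{-Dj}$ and $\|\hat B_\eta\|_1\le C2^j$. So the transform of $F=\sum v_\eta\cdot B_\eta$ converges in $L^1$. It is a series (8) with bounded coefficients. By Lemma 2, $F(\tau_0)\ne0$ for some $\tau_0$.

The statistic $\sum_r\chi(r/R)X_rX_{r+\tau_0}$ has variance $O(R^D)$ under both laws. Its two means differ by
$$\sum_\eta\sum_{u,k}s_\eta(u)\Big\{\chi\Big(\frac{u-k}R\Big)-\chi\Big(\frac uR\Big)\Big\}d_\eta(k,\tau_0).$$
After division by $R^{D-1}$, the $\eta$th term is $O(2^{(1-D)j})$ and converges to $v_\eta\cdot B_\eta(\tau_0)$. The difference is therefore $R^{D-1}\{F(\tau_0)+o(1)\}$. As $D-1>D/2$, Chebyshev's inequality gives $\varepsilon_R\to0$. ∎

*Proposition 1.* By (2), $\Delta(r,r+\tau)$ vanishes unless $\tau$ is bounded and $r$ is within a bounded distance of a seam. So $\|\Delta\|_F^2\le CR$.

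Some two adjacent quadrants differ, say across $z_1=1/2$, with jumps $v_\eta$. Take any $r_2$ in the corresponding half of the image, at more than a fixed distance from its ends. Then (2) gives
$$\sum_{r_1}\Delta(r,r+\tau)=\sum_\eta v_\eta B_{\eta,1}(\tau).$$
By Theorem 1 the right side is non-zero for some $\tau$. The left side has a bounded number of non-zero terms, so each such $r_2$ contributes at least $c$ to $\|\Delta\|_F^2$. Thus $\|\Delta\|_F^2\asymp R$, and (14) completes the proof. ∎
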